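\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\gap}{gap}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\begin{document}
\title{The Price of Over-regularization: Minimax Risk of Private Empirical Risk Minimization with Convex Noise Augmentation and One Solver Call}
\author{Claude}
\date{Autonomous unpublished manuscript}
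\maketitle

\begin{abstract}
A convenient way to make empirical risk minimization differentially private is to augment the objective with noise and regularization, run a non-private convex solver once, and post-process its answer. We determine the best worst-case excess risk of such mechanisms when the augmentation is an arbitrary data-independent random convex function, the solver is exact, and the post-processing is arbitrary. The setting is $n$ convex, twice continuously differentiable losses on the unit Euclidean ball of $\R^p$, with gradients bounded by $1$ and Hessians by $\kappa\ge1$. We take $\epsilon\le1$ and $N=n\epsilon$ above a universal constant. Under $\epsilon$-differential privacy the minimax risk is, up to constants,
\[
\min\big\{1,\ \kappa p/N,\ \sqrt{p/N}\big\}.
\]
Under $(\epsilon,\delta)$-differential privacy with $0<\delta\le1/n$ it is, up to a factor $O(\log(1/\delta))$,
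\[
\min\big\{1,\ (\sqrt{\kappa p}+\kappa)/N,\ p^{1/4}/\sqrt N\big\}.
\]
Without post-processing, the last entry of each minimum is deleted. Thus no design of synthetic records, convex regularizer or noise distribution improves the worst-case rate of the better of classical objective perturbation and classical output perturbation, apart from the logarithmic factor. With no bound on curvature, one solver call attains only the square root of the optimal private rate. The lower bounds come from attacks that detect a record through its curvature.

\vspace{10pt}
\noindent\textbf{keywords}: differential privacy, empirical risk minimization, lower bound, noise augmentation, objective perturbation, output perturbation, over-regularization
\end{abstract}

\section{Introduction}

\subsection{Background}
Differentially private empirical risk minimization (DP-ERM) is easiest to deploy when it reuses existing software. The two original methods of Chaudhuri, Monteleoni and Sarwate \cite{cms} have this property. Objective perturbation adds a ridge term and a random linear term to the loss and releases the minimizer. Output perturbation adds a ridge term and releases the minimizer plus noise. Each calls a non-private solver once.

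Both methods need a ridge term that the analyst did not ask for. In objective perturbation it grows with the curvature of the loss, because it has to control a Jacobian determinant in the privacy proof. Li and Liu \cite{liliu} call the resulting bias \emph{over-regularization}. They propose to reduce it by appending designed noise records to the data, so that one random convex term supplies both privacy and regularization. They also propose to recover part of the privacy budget spent on the Jacobian.

Their proposal raises a basic question. There are many ways to design such a term: any distribution of synthetic records, any random penalty, any random convex constraint. Is the cost of curvature an artifact of the classical choice, or must every design pay it? This paper answers the question in the worst case for all mechanisms that call an exact convex solver once.

\subsection{Related Work}
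Objective perturbation was developed in \cite{cms,kst} and refined, in combination with output noise, in \cite{amp,rkw}. These analyses assume that each loss has a Hessian of low rank. Output perturbation is studied in detail in \cite{lr}. Other perturbations include noise records \cite{liliu}, random quadratics \cite{cc}, and perturbations for discrete non-convex problems \cite{nrvw}. Gradient descent on a perturbed objective is analyzed in \cite{wa}. Ganesh, Thakurta and Upadhyay \cite{gtu} list smoothness and rank among the obstacles that keep objective perturbation from being a universal method.

Bassily, Smith and Thakurta \cite{bst} found the optimal rates over all private algorithms, and these rates do not depend on curvature. The closest earlier negative result that we know is in an appendix of the same paper: smoothing the hinge loss and applying classical objective perturbation does not give the optimal rate. That argument concerns one mechanism. Lower bounds on the number of private gradient queries, which is a different model of access, appear in \cite{mn}.

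Our proofs use several known ideas. The change of variables is that of \cite{cms,kst}, applied here to an unknown regularizer. The attacks follow the general pattern of packing \cite{ht} and tracing \cite{buv,dssuv} arguments. The random loss in Sec~\ref{sec:max} is a random energy model \cite{derrida} with Gumbel energies, as in perturb-and-MAP sampling \cite{py}. The Gaussian upper bound exploits a cancellation between the shift and the Jacobian that is familiar from Ramer's formula \cite{ramer}.

\subsection{Our Contributions}
The main result, Theorem~\ref{thm:main}, is a lower bound for every one-call mechanism with a data-independent convex augmentation. It concerns smooth Lipschitz convex losses on a Euclidean ball, in the parameter range of Assumption~\ref{ass}. The augmentation may be non-smooth, non-separable and infinite-valued, and the post-processing may depend on all of the noise. The bound is matched by the two classical mechanisms, up to constants for $\epsilon$-DP and up to a logarithmic factor for $(\epsilon,\delta)$-DP. To show this we include an analysis of objective perturbation that needs no rank assumption.

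It follows that the worst-case cost of over-regularization is unavoidable in this class, already for generalized linear losses (Corollary~\ref{cor:glm}). It also follows that combining objective noise with output noise gives no polynomial gain over the better of the two. The results do not cover algorithms that call the solver repeatedly, and Sec~\ref{sec:discuss} shows that two calls already escape the bound.

\section{Preliminaries}

\begin{defn}[\textbf{$(\epsilon,\delta)$-DP}, see \cite{dr}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(D)\in\mathcal A)\le e^\epsilon\Pr(\mathcal M(D')\in\mathcal A)+\delta$ for all events $\mathcal A$ and all data sets $D,D'$ of size $n$ that differ in one record. It is $\epsilon$-DP if $\delta=0$.
\end{defn}

If $D$ and $D'$ differ in $r$ records and $0\le\psi\le M$, then group privacy, integrated over the level sets of $\psi$, gives
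\begin{equation}\label{eq:group}
\E\psi(\mathcal M(D'))\le e^{r\epsilon}\big(\E\psi(\mathcal M(D))+r\delta M\big).
\end{equation}

Norms are Euclidean, and $\Theta$ is the closed unit ball of $\R^p$. Let $\F_\kappa$ be the set of convex $C^2$ functions $l:\R^p\to\R$ with $\|\nabla l\|\le1$ and $\nabla^2l\preceq\kappa I$ on $\Theta$. We identify a record with its loss, so that $D=(l_1,\dots,l_n)$, and we write $F_D=\sum_il_i$. The \emph{risk} of a mechanism with values in $\Theta$ is
\[
\sup_{D\in\F_\kappa^n}\ n^{-1}\Big(\E F_D(\mathcal M(D))-\min_\Theta F_D\Big).
\]

\begin{ass}\label{ass}
a) The records range over $\F_\kappa$, where $\kappa\ge1$; b) $0<\epsilon\le1$ and $0\le\delta\le1/n$; c) $N=n\epsilon$ is at least a sufficiently large universal constant.
\end{ass}

A problem with radius $B$, gradient bound $\zeta_2$ and Hessian bound $\zeta_3$ reduces to this one with $\kappa=\zeta_3B/\zeta_2$, and its risks are multiplied by $\zeta_2B$. Over all private algorithms, the optimal risk has order $\min\{1,p/N\}$ under $\epsilon$-DP. It has order $\min\{1,\sqrt p/N\}$, up to logarithmic factors, under $(\epsilon,\delta)$-DP with $0<\delta=o(1/n)$ \cite{bst}.

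The letters $c,C$ denote positive universal constants that may change from line to line. Numbered constants are fixed. We write $\E[X;\mathcal A]$ for $\E[X\one_{\mathcal A}]$.

\section{Privacy-Preserving ERM with Convex Noise Augmentation}

\subsection{Noise Augmentation Scheme}

\begin{defn}[\textbf{one-call mechanism}]\label{def:one}
A one-call mechanism draws a secret seed $\omega$, independently of $D$, which determines a proper lower semicontinuous convex function $R_\omega:\Theta\to(-\infty,\infty]$. It computes
\[
\hat\theta=\arg\min_{\theta\in\Theta}\big(F_D(\theta)+R_\omega(\theta)\big),
\]
breaking ties by least norm, and releases $\Psi(\hat\theta,\omega)\in\Theta$. The mechanism is \emph{direct} if it releases $\hat\theta$ itself. The law of $\omega$ and the measurable maps $R$ and $\Psi$ may depend on $n,p,\kappa,\epsilon,\delta$.
\end{defn}

Appending any number of synthetic records with convex losses, drawn from any data-independent joint distribution, gives a direct mechanism. The first iteration of the algorithm in \cite{liliu} is an example. So are linear noise with any convex penalty, and a lasso with random nonnegative weights. Output noise, rounding, thresholding and debiasing with knowledge of $R_\omega$ are all instances of $\Psi$.

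\subsection{The Price of Over-regularization}

Define the rates
\[
(\rho_{\rm obj},\ \rho_{\rm out})=
\begin{cases}
\big(\kappa p/N,\ \ \sqrt{p/N}\big)&\text{if }\delta=0,\\[3pt]
\big((\sqrt{\kappa p}+\kappa)/N,\ \ p^{1/4}/\sqrt N\big)&\text{if }\delta>0.
\end{cases}
\]

\begin{thm}[\textbf{minimax risk of one solver call}]\label{thm:main}
Under Assumption~\ref{ass}:
\begin{itemize}
\item[(a)] every direct $(\epsilon,\delta)$-DP mechanism has risk at least $c\min\{1,\rho_{\rm obj}\}$;
\item[(b)] every one-call $(\epsilon,\delta)$-DP mechanism has risk at least $c\min\{1,\rho_{\rm obj},\rho_{\rm out}\}$;
\item[(c)] each bound is attained within its class, up to a universal constant if $\delta=0$ and up to a factor $C\log(1/\delta)$ if $\delta>0$.
\end{itemize}
\end{thm}

All proofs are in the supplementary materials. For $\delta=0$ and $p\le N$, the theorem says that the restriction to one call multiplies the optimal risk by $\min\{\kappa,\sqrt{N/p}\}$, up to constants. Now consider a mechanism that must be private for all Lipschitz convex losses, and let $\kappa\to\infty$. If it is direct, its risk is at least a constant for every $n$. Otherwise its risk is at least $c\min\{1,\rho_{\rm out}\}$, the square root of the optimal rate.

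The hard losses in Theorem~\ref{thm:main} have Hessians of high rank. The part of the bound that does not involve $p$ survives for generalized linear losses.

\begin{cor}[\textbf{generalized linear losses}]\label{cor:glm}
In Assumption~\ref{ass} and in the definitions of privacy and risk, restrict the records to members of $\F_\kappa$ of the form $\theta\mapsto\phi(\ip{v}{\theta})$. Then every direct $(\epsilon,\delta)$-DP mechanism has risk at least $c\min\{1,\kappa/N\}$, and every one-call $(\epsilon,\delta)$-DP mechanism has risk at least $c\min\{\kappa/N,N^{-1/2}\}$.
\end{cor}

The term $\kappa/N$ is the order of the bias caused by the ridge coefficient $\zeta_3/\epsilon$ in \cite{kst,liliu}.

Two extensions are immediate. First, the proofs use accuracy only on data sets of $n$ identical records, so the lower bounds also hold for worst-case excess population risk. Second, suppose the target is $F_D+P$ for a public convex penalty $P$. The excess risk then changes by at most $(\max_\Theta P-\min_\Theta P)/n$. A target penalty can therefore absorb the worst-case price only if it is already of that size.

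\subsection{A Change of Variables for Arbitrary Augmentation}

The upper and lower bounds rest on the same identity. It expresses the effect of an added loss $H$ as a reweighting of the outcomes obtained without $H$.

\begin{lem}\label{lem:cov}
Let $\X\subset\R^p$ be a closed ball, and let $U:\X\to(-\infty,\infty]$ be proper, lower semicontinuous and $\lambda$-strongly convex. Let $x(z)$ minimize $U-\ip z\cdot$. Then $x(\cdot)$ has, almost everywhere, a symmetric derivative $K(z)$ with $0\preceq K\preceq I/\lambda$.

Let $H$ be $C^2$ with $\nabla^2H\succeq-\lambda I/2$ on $\X$. Let $g$ have a positive density $f$, and let $\hat x$ minimize $U+H-\ip g\cdot$. Then $z=g-\nabla H(\hat x)$ satisfies $\hat x=x(z)$ and has density $f(z)W[H](z)$, where
\begin{equation}\label{eq:W}
W[H](z)=\frac{f\big(z+\nabla H(x(z))\big)}{f(z)}\,\det\!\big(I+K(z)\nabla^2H(x(z))\big).
\end{equation}
\end{lem}

\subsection{Guarantees of DP for the Classical Mechanisms}

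\begin{pro}\label{pro:upper}
Let Assumption~\ref{ass} hold, and put $L=\log(3/\delta)$ when $\delta>0$. Objective perturbation with $R_\omega(\theta)=\frac\lambda2\|\theta\|^2-\ip g\theta$ can be made $\epsilon$-DP with risk at most $C\kappa p/N$, and $(\epsilon,\delta)$-DP with risk at most $C(\sqrt{\kappa pL}+\kappa L)/N$. Output perturbation can be made $\epsilon$-DP with risk at most $C\sqrt{p/N}$, and $(\epsilon,\delta)$-DP with risk at most $C(pL)^{1/4}/\sqrt N$.
\end{pro}

The statements on output perturbation are known \cite{cms,lr}.

\section{Utility Analysis}\label{sec:lower}

This section develops the lower bounds. The matrix $K$ in Eq~\eqref{eq:W} has two roles. It measures how strongly the solver responds to the data, so accuracy keeps it from being small. It also measures how strongly the minimizer is drawn to places where a single loss is highly curved, so privacy keeps it from being large. Post-processing could blur those places, but accuracy limits how far it can move the minimizer.

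\subsection{A Random Objective}\label{sec:base}

Fix a one-call $(\epsilon,\delta)$-DP mechanism and an upper bound $\risk>0$ on its risk. Throughout Sec~\ref{sec:lower} we assume Assumption~\ref{ass} and
\begin{equation}\label{eq:standing}
\max\{1/\kappa,\,1/N,\,\risk\}\le\tau_0,
\end{equation}
where $\tau_0$ is a small universal constant, chosen after all the others. The proof of Theorem~\ref{thm:main} reduces to this case. Put
\begin{equation}\label{eq:tau}
\tau=\begin{cases}\max\{1/\kappa,1/N\}&\text{if the mechanism is direct},\\ \max\{1/\kappa,1/N,\risk\}&\text{otherwise.}\end{cases}
\end{equation}

We work with $x=\sqrt p\,\theta$, which ranges over the ball $\X$ of radius $\sqrt p$. An \emph{objective} $\Phi$ stands for the total loss $F(\theta)=(n\risk/p)\,\Phi(\sqrt p\,\theta)$. The mechanism can be run on any convex $C^2$ objective. We write $\hat x$ for the minimizer, $\tilde x$ for the release, and $\Delta=\tilde x-\hat x$.

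Call $\Phi$ \emph{admissible} if $\|\nabla\Phi\|\le\sqrt p/(2\risk)$ and $\nabla^2\Phi\preceq\kappa I/(2\risk)$ on $\X$. An admissible objective can be split equally among any number of records between $n/2$ and $n$, each in $\F_\kappa$. This gives two facts.
\begin{itemize}
\item[(A)] If $\Phi$ is admissible, then $\E\Phi(\tilde x)-\min_\X\Phi\le p$.
\item[(P)] Let $1\le r\le n/2$ be an integer and $t_r=r/(n\risk)$. Let $\Phi$ be admissible, and let $H$ be convex and $C^2$ with $\|\nabla H\|\le t_r\sqrt p$ and $\nabla^2H\preceq t_r\kappa I$. Then $\Phi$ and $\Phi+H$ arise from data sets that differ in $r$ records, so Eq~\eqref{eq:group} applies.
\end{itemize}
In (P), the $r$ records are zero in one data set and share $H$ equally in the other.

Let $\chi$ be the even function with $\chi(0)=0$ and $\chi''(s)=\frac2\tau(1-|s|/\tau)_+$. It is convex and nonnegative, with $|\chi'|\le1$ and $\chi(s)\ge|s|-\tau$. For $|s|\ge\tau$ we have $\chi'(s)=\pm1$ and $\chi''(s)=0$. For a unit vector $u$, write $x_u=\ip ux$. We use two kinds of smoothed hinge:
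\begin{align*}
\text{gentle:}\quad&G\,\chi(x_u-a),&&G=4000,&&a\sim{\rm Unif}[-\tfrac12,\tfrac12];\\
\text{steep:}\quad&S\,\chi(x_u-a),&&S=1/(8\risk),&&a\sim{\rm Unif}[-1,1].
\end{align*}
By Eq~\eqref{eq:standing}, $S\ge G+2$. A hinge \emph{catches} the minimizer if $|\hat x_u-a|<\tau$.

Let $u_1,\dots,u_p$ be a uniformly random orthonormal basis, let $g\sim N(0,I_p)$, and put $k=\lfloor p/4\rfloor$. The \emph{base objective} is
\begin{equation}\label{eq:base}
\Phi_0(x)=\tfrac12\|x\|^2-\ip gx+\sum_{i=1}^kG\chi(x_{u_i}-a_i)+\sum_{i=k+1}^{2k}S\chi(x_{u_i}-a_i)+Q(x_{u_{2k+1}},\dots,x_{u_{k'}}).
\end{equation}
Here $2k\le k'<p$, and $Q$ is any random convex $C^2$ function with $\|\nabla Q\|\le\sqrt p$ and $\nabla^2Q\preceq I$. We allow $Q=0$ with $k'=2k$. The basis, $g$, the offsets, $Q$ and $\omega$ are independent.

The \emph{spare direction} is $u=u_{k'+1}$. We write $\E_0$ for expectation when the mechanism runs on $\Phi_0$. We write $\E_G$ or $\E_S$ when one more gentle or steep hinge, with a fresh offset $a$, is added in the spare direction. Under $\E_0$, $K$ denotes the derivative of $\hat x$ with respect to $g$, so $0\preceq K\preceq I$, and $K_{uu}=u^TKu$.

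All three objectives are admissible on the event $\V=\{\|g\|\le S\sqrt p\}$, and they stay so if hinges are deleted. Indeed, their gradients are at most $(2+2S)\sqrt p\le4S\sqrt p$, and their Hessians are at most $2+2S/\tau\le4S\kappa$. Since $\E e^{\|g\|^2/4}=2^{p/2}$,
\begin{equation}\label{eq:V}
\Pr(\V^c)\le\big(\sqrt2\,e^{-S^2/4}\big)^p\le1/(pS).
\end{equation}

\subsection{Consequences of Accuracy}

\begin{lem}\label{lem:rigid}
There are universal constants $C_1,C_2$ and $c_1\le1$ such that, for every $Q$ as above:
\begin{itemize}
\item[(i)] $\Pr_G(|\hat x_u-a|<\tau)\ge1/2$;
\item[(ii)] $\E_G\big[\min\{1,|\Delta_u|\};\ |\hat x_u-a|<\tau\big]\le C_1\tau$;
\item[(iii)] $\E_0\big[K_{uu};\ |\hat x_u|\le1,\ |\Delta_u|\le C_2\tau\big]\ge c_1$.
\end{itemize}
\end{lem}

The mechanism has to locate a gentle hinge, and it can do so only if the hinge often catches the minimizer. This is (i). The post-processing cannot tell this outcome from a catch by a steep hinge, where any displacement is expensive. It must therefore leave the minimizer nearly in place, which is (ii). Part (iii) transfers both facts to the base objective.

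\subsection{Excess Risk Bound from Hinge Losses}

A hinge weak enough to be carried by a few records still catches the minimizer more often than chance. Using one such hinge for $(\epsilon,\delta)$-DP, and about $p/4$ of them for $\epsilon$-DP, gives the following.

\begin{pro}\label{pro:hinge}
We have $\risk\ge c\min\{\kappa,\sqrt p/\tau\}/N$. If $\delta=0$, then also $\risk\ge c\min\{1,p/N\}/\tau$.
\end{pro}

\subsection{Excess Risk Bound from Random Maxima}\label{sec:max}

The term $\sqrt{\kappa p}/N$ requires a record that leaks in many directions at once, through curved regions wide enough to survive the post-processing. We build it from independent blocks of dimension $q$. Let $\gamma_y$, $y\in\{-1,1\}^q$, be independent standard Gumbel variables, so that $e^{-\gamma_y}$ is exponential with mean one. For $0<\eta\le1/3$ define the convex function
\begin{equation}\label{eq:h}
h(x)=\eta\log\sum_y\exp\big((\ip yx+\gamma_y)/\eta\big),\qquad x\in\R^q.
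\end{equation}
Let $\gap(x)$ be the difference between the two largest scores $\ip yx+\gamma_y$. The curvature of $h$ is concentrated where this gap is small, so we test with
\[
T(x)=\one\{\gap(x)\le2\eta\}-\Pr\nolimits_\gamma(\gap(x)\le2\eta).
\]
For each fixed $x$, this statistic has mean zero and absolute value at most one.

\begin{lem}\label{lem:max}
For every $\gamma$ we have $\|\nabla h\|\le\sqrt q$ and $\tr\nabla^2h\le q/\eta$. There is a universal $c_2\le1$ such that, for all fixed $x,\Delta,z\in\R^q$ and $0\preceq K\preceq I$,
\begin{align}
\big|\E_\gamma\big[T(x+\Delta)\ip z{\nabla h(x)}\big]\big|&\le2\|z\|,\label{eq:maxa}\\
\E_\gamma\big[T(x+\Delta)\tr(K\nabla^2h(x))\big]&\ge c_2\Big(\sum_{j=1}^qK_{jj}\sech^2x_j-\frac{16q\|\Delta\|^2}{\eta^2}\Big)_+-12\eta q.\label{eq:maxb}
\end{align}
\end{lem}

The two displays correspond to the two factors in Eq~\eqref{eq:W}. When $\|z\|$ has order $\sqrt q$, the first is $O(\sqrt q)$, while the second can have order $q$. The leakage detected by $T$ thus comes from the Jacobian.

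\begin{pro}\label{pro:max}
There is a universal $p_0$ such that, for $p\ge p_0$,
\[
\risk\ge c\min\Big\{1,\ \frac{\sqrt p}N\min\{\sqrt\kappa,\ \sqrt p,\ 1/\tau\}\Big\}.
\]
\end{pro}

\section{Discussion}\label{sec:discuss}

Both restrictions in Definition~\ref{def:one} are needed. The first is convexity. The exponential mechanism \cite{mt} on a $(1/N)$-net of $\Theta$ minimizes $F_D$ plus a data-independent function, which is Gumbel noise on the net and $+\infty$ elsewhere. It is $\epsilon$-DP with risk $O(p\log N/N)$ for every $\kappa$. The lower bound is therefore a price for keeping the augmented problem convex.

The second is the single call. Consider two rounds of the localization scheme of Feldman, Koren and Talwar \cite{fkt}. Run output perturbation with ridge $n\lambda_1$, then run it again with ridge $n\lambda_2$ centered at the first release. Let $s$ be $p/N$ for $\delta=0$ and $\sqrt{pL}/N$ otherwise. The noise in round $i$ has root mean square norm $O(s/\lambda_i)$. Comparing the second minimizer with the first bounds the risk by $O(\lambda_1+\lambda_2s^2/\lambda_1^2+s/\lambda_2)$. This is $O(s^{3/4})$ for $\lambda_1=s^{3/4}$ and $\lambda_2=s^{1/4}$, whatever $\kappa$ is. Re-running the solver with a data-dependent regularizer can thus achieve what no design of a single augmentation can. Our theorem makes no claim about the multi-round reweighting and budget recycling procedures of \cite{liliu}.

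Three limitations remain. The dependence on $\log(1/\delta)$ is not determined. The constants in the lower bounds are very poor, so the result concerns rates. Finally, the bounds are worst-case over $\F_\kappa$ and do not exclude gains for one fixed loss or for favorable data. The main open problem is the minimax risk for a given number of calls greater than one.

\newpage
\setcounter{section}{0}
\renewcommand\thesection{S.\arabic{section}}
\renewcommand\theHsection{S.\arabic{section}}
\begin{center}\large\textbf{Supplementary Materials}\end{center}

\section{Proof of Lemma~\ref{lem:cov}}
\begin{proof}
The map $x(\cdot)$ is the gradient of the convex conjugate of $U$, and it is $(1/\lambda)$-Lipschitz. Its derivative therefore exists almost everywhere, and almost everywhere it is symmetric and lies between $0$ and $I/\lambda$.

The function $U+H$ is strongly convex. A point $\hat x$ minimizes $U+H-\ip g\cdot$ if and only if $g-\nabla H(\hat x)\in\partial U(\hat x)$, that is, $\hat x=x(g-\nabla H(\hat x))$. Hence $z\mapsto z+\nabla H(x(z))$ is a bijection of $\R^p$ whose inverse is $g\mapsto g-\nabla H(\hat x)$. It is Lipschitz because $\X$ is compact. Its Jacobian determinant is $\det(I+K^{1/2}\nabla^2H\,K^{1/2})$, which is positive. The area formula for injective Lipschitz maps \cite[Sec 3.3]{eg} gives Eq~\eqref{eq:W}.
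\end{proof}

\section{Proof of Proposition~\ref{pro:upper}}
\begin{proof}
For objective perturbation, comparing $\hat\theta$ with a minimizer of $F_D$ and using $\E g=0$ bounds the risk by $(\lambda/2+\E\|g\|)/n$. Let $D'$ replace the record $l$ of $D$ by $l'$. Apply Lemma~\ref{lem:cov} with $U=F_D+\frac\lambda2\|\cdot\|^2$, and let $z\sim f$. The release on $D$ is distributed as $x(z)$, and its law on $D'$ is obtained by reweighting with $W[l'-l](z)$. So it suffices to show that
\begin{equation}\label{eq:suff}
\Pr\big(\log W[l'-l](z)<-\epsilon\big)\le\delta.
\end{equation}
Put $B=K^{1/2}\nabla^2l\,K^{1/2}$ and $B'=K^{1/2}\nabla^2l'\,K^{1/2}$, with Hessians evaluated at $x(z)$. Both lie between $0$ and $\kappa I/\lambda$.

\underline{Part I}: $\delta=0$. Take $f(g)\propto e^{-\epsilon\|g\|/4}$ and $\lambda=4\kappa p/\epsilon$. Then
\[
\log W[l'-l]\ge-\epsilon/2+p\log(1-\kappa/\lambda)\ge-\epsilon,
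\]
and $\E\|g\|=4p/\epsilon$.

\underline{Part II}: $\delta>0$. Take $g\sim N(0,\sigma^2I)$ with
\[
\alpha=4L/\epsilon,\qquad\sigma^2=64\kappa\alpha/\epsilon,\qquad\lambda=64\kappa\alpha+\sigma\sqrt p.
\]
This gives the stated risk. Put $w(t)=\log W[t(l'-l)](z)$ for $-\alpha\le t\le1$. Lemma~\ref{lem:cov} applies because $\alpha\kappa\le\lambda/2$. Every $W[H]$ has mean one. By Markov's inequality and Gaussian concentration, with probability at least $1-3e^{-L}=1-\delta$,
\[
w(-\alpha)\le L,\qquad\log W[\alpha(l+l')]\le L,\qquad\|z\|\le\sigma(\sqrt p+\sqrt{2L}).
\]
Work on this event. The eigenvalues of $\alpha(B+B')$ lie in $[0,1]$, so
\[
L\ge\log W[\alpha(l+l')]\ge-\frac{2\alpha\|z\|+2\alpha^2}{\sigma^2}+\frac\alpha2\tr(B+B').
\]
Therefore
\[
\tr(B+B')\le\frac{4\sqrt p}\sigma+\frac{4\sqrt{2L}}\sigma+\frac{4\alpha}{\sigma^2}+\frac{2L}\alpha\le\frac{4\sqrt p}\sigma+\epsilon.
\]
Also $\tr(B'-B)^2\le\tr B^2+\tr B'^2\le(\kappa/\lambda)\tr(B+B')$. On $[-\alpha,1]$ we have $I+t(B'-B)\succeq I/2$, and hence
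\[
-w''(t)\le\frac4{\sigma^2}+4\tr(B'-B)^2\le\frac{4+16\kappa}{\sigma^2}+\frac{\epsilon}{16\alpha}\le\nu:=\frac{3\epsilon}{8\alpha}.
\]
The function $w(t)+\nu t^2/2$ is thus convex, and it vanishes at $0$. Comparing its values at $-\alpha$, $0$ and $1$ gives $w(1)\ge-L/\alpha-\nu(\alpha+1)/2\ge-\epsilon$. This proves Eq~\eqref{eq:suff}.

\underline{Part III}: output perturbation. The minimizer of $F_D+\frac\lambda2\|\cdot\|^2$ has sensitivity at most $2/\lambda$. Add spherical Laplace noise \cite{cms} or Gaussian noise \cite{dr} and project onto $\Theta$. The noise $v$ has $\E\|v\|\le Cp/(\lambda\epsilon)$ or $C\sqrt{pL}/(\lambda\epsilon)$, respectively. The risk is at most $\lambda/(2n)+\E\|v\|$, and optimizing $\lambda$ finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:rigid}}
\begin{proof}
\underline{Accuracy at one hinge.} Let $\Gamma\in\{G,S\}$, and add the corresponding hinge in the spare direction. Let $x^0$ be the sum, over all hinges, of the offset times the direction. Then $x^0\in\X$, and every hinge vanishes at $x^0$. The remaining part of the objective is $(2\sqrt p+\|g\|)$-Lipschitz on $\X$. Its oscillation on $\X$ therefore has mean at most $6p$.

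By (A), the sum of all hinges at $\tilde x$, multiplied by $\one_\V$, has mean at most $7p$. The $k+1\ge p/4$ hinges of slope $\Gamma$ are exchangeable, so $\E_\Gamma[\chi(\tilde x_u-a);\V]\le28/\Gamma$. With Eq~\eqref{eq:V},
\begin{equation}\label{eq:acc}
\E_\Gamma\min\{1,|\tilde x_u-a|\}\le29/\Gamma+\tau.
\end{equation}

\underline{Reweighting.} Condition on everything except $g$. Apply Lemma~\ref{lem:cov} with $\lambda=1$, where $U$ is the rescaled $R_\omega$ plus all terms of $\Phi_0$ other than $-\ip gx$. The release is a function of $(\hat x,\omega)$. Hence, for every nonnegative function $\psi$ of $(\hat x,\tilde x,u,a)$,
\begin{equation}\label{eq:rew}
\E_\Gamma\psi=\E_0\Big[\psi\,\frac{\varphi\big(g_u+\Gamma\chi'(\hat x_u-a)\big)}{\varphi(g_u)}\big(1+\Gamma K_{uu}\chi''(\hat x_u-a)\big)\Big],
\end{equation}
where $\varphi$ is the standard normal density. On the right, $g_u\sim N(0,1)$, and $a$ has the law prescribed for $\Gamma$ and is independent of everything else.

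\underline{Part (i).} By Eq~\eqref{eq:acc}, $\Pr_G(|\tilde x_u-a|>1/16)\le1/4$. When $|\hat x_u-a|\ge\tau$, the weight in Eq~\eqref{eq:rew} is at most $(\varphi(g_u+G)+\varphi(g_u-G))/\varphi(g_u)$. This bound has mean $2$ and does not depend on $a$. Integrating over $a$ first,
\[
\Pr\nolimits_G\big(|\hat x_u-a|\ge\tau,\ |\tilde x_u-a|\le1/16\big)\le\tfrac18\cdot2=\tfrac14.
\]
The two bounds give (i).

\underline{Part (ii).} Define
\[
J_\Gamma=\one\{|\hat x_u|\le3/4\}\,K_{uu}\int_{-\Gamma}^\Gamma\frac{\varphi(g_u+v)}{\varphi(g_u)}\,dv.
\]
Then $J_G\le J_S$. Let $\psi\in[0,1]$ be a function of $(\hat x,\tilde x,u)$ only. In Eq~\eqref{eq:rew}, integrate over those $a$ with $|\hat x_u-a|<\tau$. In the term containing $\chi''$, substitute $v=\Gamma\chi'(\hat x_u-a)$. For $\Gamma=G$, a catch forces $|\hat x_u|\le3/4$, and the term without $\chi''$ contributes at most $2\tau e^{G|g_u|}$. For $\Gamma=S$ and $|\hat x_u|\le3/4$, all these values of $a$ lie in $[-1,1]$. Hence
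\begin{align}
\E_G[\psi;\ |\hat x_u-a|<\tau]&\le C\tau+\E_0[\psi J_G],\label{eq:dom1}\\
\E_S[\psi;\ |\hat x_u-a|<\tau]&\ge\tfrac12\E_0[\psi J_S].\label{eq:dom2}
\end{align}
For a direct mechanism $\Delta=0$, and (ii) is trivial. Otherwise $1/S=8\risk\le8\tau$. Take $\psi=\min\{1,|\Delta_u|\}$. By Eq~\eqref{eq:acc}, the left side of Eq~\eqref{eq:dom2} is at most $29/S+2\tau\le234\tau$. Combining this with $J_G\le J_S$ and Eq~\eqref{eq:dom1} gives (ii).

\underline{Part (iii).} Let $C_2=4C_1$, so that $C_2\tau<1$ by Eq~\eqref{eq:standing}. Take $\psi=\one\{|\Delta_u|\le C_2\tau\}$. By (i), (ii) and Markov's inequality, the left side of Eq~\eqref{eq:dom1} is at least $1/4$. So $\E_0[\psi J_G]\ge1/8$. Now $J_G\le2Ge^{G|g_u|}K_{uu}\one\{|\hat x_u|\le1\}$ and $K_{uu}^2\le K_{uu}$. By the Cauchy--Schwarz inequality,
\[
\tfrac1{64}\le4G^2\,\E e^{2G|g_u|}\cdot\E_0\big[K_{uu};\ |\hat x_u|\le1,\ |\Delta_u|\le C_2\tau\big].\qedhere
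\]
\end{proof}

\section{Proof of Proposition~\ref{pro:hinge}}
\begin{proof}
Take $Q=0$ and add a gentle hinge in the spare direction. Select $j\in\{1,k+1\}$ of the $k+1$ gentle hinges and relabel them $1,\dots,j$. Use the subscript $i$ for the coordinate along the $i$-th of their directions. Put
\[
H(x)=\sum_{i\le j}\chi(x_i-a_i),\qquad\psi=\prod_{i\le j}\psi_i,\qquad\psi_i=1+\tau^{-1}e^{-|\tilde x_i-a_i|/\tau}.
\]
Let $\E^{(t)}$ refer to the objective in which $GH$ is replaced by $tH$, so that $\E^{(G)}=\E_G$. Under $\E^{(0)}$ the selected offsets are independent of the release and of the directions. Therefore
\begin{equation}\label{eq:null}
\E^{(0)}\psi\le3^j.
\end{equation}

\underline{The test is large when the hinges are present.} Let $G\tau\le t\le1$. Apply Lemma~\ref{lem:cov} to $tH$ and to $GH$, with the same $U$, which omits the selected hinges. Let $Z=W[tH]/W[GH]$. We evaluate $Z$ under $\E^{(G)}$, where $g=z+G\nabla H(\hat x)$.

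Let $s_i$ indicate that hinge $i$ catches the minimizer. The positive semidefinite matrix $K^{1/2}\nabla^2H\,K^{1/2}$ has rank at most $\sum_is_i$. Since $(1+t\mu)/(1+G\mu)\ge t/G$ for $\mu\ge0$,
\[
Z\ge(t/G)^{\sum_is_i}\exp\Big(-G\sum_{i\le j}|g_i|-jG^2/2\Big).
\]
The same $z$ corresponds, under $\E^{(t)}$, to the linear coefficient $g-(G-t)\nabla H(\hat x)$. On the event $\mathcal B=\{\|g\|\le2\sqrt p\}$ its norm is at most $(2+G)\sqrt p\le S\sqrt p$. Hence
\[
\E^{(t)}[\psi;\V]\ge\E^{(G)}[\psi Z;\mathcal B].
\]

We always have $\log\psi_i\ge0$. If $s_i=1$, then
\[
\log\psi_i\ge\log(1/\tau)-1-\min\{1,|\Delta_i|\}/\tau.
\]
For $|\Delta_i|\le1$ this follows from $|\tilde x_i-a_i|\le\tau+|\Delta_i|$, and otherwise the right side is negative. Consequently
\[
\log(\psi Z)\ge\sum_{i\le j}s_i\log\frac t{G\tau}-\sum_{i\le j}\Big(1+\frac{s_i\min\{1,|\Delta_i|\}}\tau+G|g_i|+\frac{G^2}2\Big).
\]
We have $\Pr(\mathcal B)\ge3/4$. By exchangeability and Lemma~\ref{lem:rigid}(i), $\E^{(G)}[s_i\mid\mathcal B]\ge1/4$. By Lemma~\ref{lem:rigid}(ii), the second sum has conditional mean at most $Cj$. Jensen's inequality, conditional on $\mathcal B$, gives
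\[
\E^{(t)}[\psi;\V]\ge\tfrac34\exp\Big(\tfrac j4\log\frac t{G\tau}-Cj\Big).
\]
So there is a universal $A\ge G$ such that $\E^{(t)}[\psi;\V]>14^j$ for $t=A\tau$. By Eq~\eqref{eq:standing}, this $t$ is at most $1$.

\underline{Privacy.} For this $t$, the function $tH$ has gradient at most $A\tau\sqrt j$ and Hessian at most $2AI$. Suppose that $r\le n/2$ satisfies
\begin{equation}\label{eq:fits}
t_r\ge A\max\{\tau\sqrt{j/p},\ 2/\kappa\}.
\end{equation}
Apply (P) to each realization of the objective in $\V$ and average. With Eq~\eqref{eq:null},
\begin{equation}\label{eq:contra}
14^j<e^{r\epsilon}\big(3^j+r\delta(2/\tau)^j\big).
\end{equation}

First take $j=1$ and $r=\lfloor1/\epsilon\rfloor$. Then $r\delta\le1/N\le\tau$, so the right side of Eq~\eqref{eq:contra} is at most $5e<14$. Thus Eq~\eqref{eq:fits} fails. Since $t_r\ge1/(2N\risk)$, the first claim follows.

For $\delta=0$, take $j=k+1$ and $r=\min\{\lfloor j/\epsilon\rfloor,\lfloor n/2\rfloor\}$. The right side of Eq~\eqref{eq:contra} is at most $(3e)^j<14^j$, so Eq~\eqref{eq:fits} fails again. As $j\le p$ and $1/\kappa\le\tau$, we get $t_r<2A\tau$. Since $t_r\ge\min\{1,p/N\}/(8\risk)$, the second claim follows.
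\end{proof}

\section{Proof of Lemma~\ref{lem:max}}
\begin{proof}
Let $\mu_y\propto e^{\ip yx}$ be a probability distribution on $\{-1,1\}^q$. Its coordinates are independent, with means $\bar y_j=\tanh x_j$ and variances $\sech^2x_j$. The variables $\xi_y=e^{-\gamma_y}/\mu_y$ are independent exponentials with rates $\mu_y$. The score of $y$ at $x$ is $-\log\xi_y$ plus a constant. Let $w_y\propto\xi_y^{-1/\eta}$ sum to one. Differentiating Eq~\eqref{eq:h},
\begin{equation}\label{eq:hess}
\nabla h(x)=\sum_yw_yy,\qquad\nabla^2h(x)=\frac1\eta{\rm Cov}_w(y)=\frac1\eta\sum_{\{y,y'\}}w_yw_{y'}(y-y')(y-y')^T,
\end{equation}
where the last sum is over unordered pairs. The two deterministic bounds follow.

\underline{Upper estimates.} Let $y^*$ be the index of the smallest $\xi_y$, and let $\xi^*$ be its value. Then $y^*\sim\mu$, and $\xi^*$ is exponential with mean one. Given $(y^*,\xi^*)$, the differences $\xi_y-\xi^*$ for $y\ne y^*$ are independent exponentials with rates $\mu_y$, so their densities are at most $\mu_y$. This gives
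\begin{align}
\Pr(\gap(x)\le s)&\le1-\E e^{-\xi^*(e^s-1)}=1-e^{-s}\le s,\label{eq:gap}\\
\E[w_y;\ y\ne y^*]&\le\mu_y\,\E\int_0^\infty\Big(\frac{\xi^*}{\xi^*+v}\Big)^{1/\eta}dv=\mu_y\frac\eta{1-\eta}.\label{eq:wy}
\end{align}
Hence $\E w_y\le\mu_y/(1-\eta)\le2\mu_y$. Since $T$ is centered and $|T|\le1$, the left side of Eq~\eqref{eq:maxa} is at most
\[
\E|\ip z{\nabla h(x)-\bar y}|\le2\sum_y\mu_y|\ip z{y-\bar y}|\le2\|z\|.
\]

Next, $\tr{\rm Cov}_w(y)\le\sum_yw_y\|y-y^*\|^2\le4q\sum_{y\ne y^*}w_y$. So Eq~\eqref{eq:wy} gives $\E\tr(K\nabla^2h(x))\le6q$. Eq~\eqref{eq:gap} holds at every point, including $x+\Delta$. The centering term in $T$ therefore contributes at least $-12\eta q$ to the left side of Eq~\eqref{eq:maxb}.

\underline{Lower estimate.} It remains to bound
\[
Y=\E\big[\tr(K\nabla^2h(x));\ \gap(x+\Delta)\le2\eta\big]\ge0
\]
from below. We may assume $\|\Delta\|\le1$, since otherwise the positive part in Eq~\eqref{eq:maxb} is zero. Put $d_y=\ip{y-\bar y}\Delta$. The score of $y$ at $x+\Delta$ is $-\log(\xi_ye^{-d_y})$ plus a constant. Call $y$ \emph{typical} if $|d_y|\le\eta/2$. For an ordered pair of distinct typical points $y,y'$, consider the event
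\[
\mathcal A_{yy'}=\Big\{1\le\xi_y\le2,\quad\xi_y<\xi_{y'}\le e^\eta\xi_y,\quad\xi_v>4\max\{1,e^{d_v}\}\text{ for all }v\ne y,y'\Big\}.
\]
These events are disjoint, because $\xi_y$ and $\xi_{y'}$ are the two smallest variables on $\mathcal A_{yy'}$, in that order. On this event, $\xi_ye^{-d_y}$ and $\xi_{y'}e^{-d_{y'}}$ are below $2e^{3\eta/2}<4$. So $y$ and $y'$ also have the two largest scores at $x+\Delta$, and $\gap(x+\Delta)\le2\eta$.

By Hoeffding's lemma, $\sum_v\mu_ve^{d_v}\le e^{1/2}$. Thus
\[
\Pr(\mathcal A_{yy'})\ge\mu_ye^{-2}\cdot\eta\mu_{y'}e^{-3}\cdot e^{-4(1+e^{1/2})}\ge e^{-16}\eta\,\mu_y\mu_{y'}.
\]
On $\mathcal A_{yy'}$ we have $w_yw_{y'}\ge e^{-1}(2+M)^{-2}$, where $M=\sum_{v\ne y,y'}(2/\xi_v)^2$. Given $\mathcal A_{yy'}$, each such $\xi_v$ exceeds $4$ and has density at most $\mu_v$. Hence $\E[M\mid\mathcal A_{yy'}]\le\int_4^\infty4s^{-2}ds=1$. Jensen's inequality gives $\E[w_yw_{y'}\mid\mathcal A_{yy'}]\ge1/(9e)$. Keeping one term of Eq~\eqref{eq:hess} on each event,
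\[
Y\ge\frac{e^{-17}}9\sum_{y,y'\text{ typical}}\mu_y\mu_{y'}(y-y')^TK(y-y').
\]
The same sum over all ordered pairs equals $2\sum_jK_{jj}\sech^2x_j$. By Chebyshev's inequality, the omitted pairs have total mass at most $8\|\Delta\|^2/\eta^2$, and the quadratic form is at most $4q$. This proves Eq~\eqref{eq:maxb} with $c_2=2e^{-17}/9$.
\end{proof}

\section{Proof of Proposition~\ref{pro:max}}
\begin{proof}
Set $\eta=c_1c_2/240$ and $C_3=2C_2/c_1$. Let $q$ be an integer with
\begin{equation}\label{eq:q}
\eta^{-2}\le q\le p/2,\qquad16C_3^2\tau^2q/\eta^2\le c_1/10.
\end{equation}
After the $2k$ hinge directions, take $m=\lfloor p/(2q)\rfloor$ consecutive blocks of $q$ basis vectors. Write $x^{(b)}\in\R^q$ for the coordinates of $x$ in block $b$. Let $(h_b,T_b)$ be independent copies of $(h,T)$. For $0<t\le\eta/q$ put
\[
H(x)=t\sum_{b=1}^mh_b(x^{(b)}).
\]
Then $\|\nabla H\|\le t\sqrt p$ and $\nabla^2H\preceq(tq/\eta)I$. Let $\Phi$ be the base objective with $Q=0$, and let $\E_H$ refer to $\Phi+H$. Abbreviate $T_b=T_b(\tilde x^{(b)})$. By symmetry, $\E_HT_b$ does not depend on $b$.

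\underline{Signal in one block.} Regard the first $m-1$ terms of $H$ as the function $Q$ in Eq~\eqref{eq:base}, and let $\E_0$ refer to this base objective. In this step, $g,\hat x,\Delta,K$ denote their restrictions to block $m$. Under $\E_0$ they are independent of the Gumbel variables of that block, and $g\sim N(0,I_q)$. By Lemma~\ref{lem:cov}, $\E_HT_m=\E_0[T_mW]$, where
\[
W=\exp\big(-t\ip g{\nabla h_m}-t^2\|\nabla h_m\|^2/2\big)\det(I+tK\nabla^2h_m),
\]
with derivatives evaluated at $\hat x$.

Put $\zeta=tq/\eta\le1$, $X=\|g\|/\sqrt q$ and $W_1=t\tr(K\nabla^2h_m)-t\ip g{\nabla h_m}$. The deterministic bounds of Lemma~\ref{lem:max} give $|W_1|\le\zeta(1+X)$ and $|\log W-W_1|\le\zeta^2$. Hence $|W-1-W_1|\le C\zeta^2e^{2X}$. Also $\E e^{2X}\le e^4\E e^{X^2/4}\le e^4\sqrt2$. Using $\E_0T_m=0$ and Eqs~\eqref{eq:maxa} and \eqref{eq:maxb},
\begin{equation}\label{eq:sig}
\E_HT_m\ge t\Big(c_2\E_0\Big(\sum_jK_{jj}\sech^2\hat x_j-\frac{16q\|\Delta\|^2}{\eta^2}\Big)_+-12\eta q-2\sqrt q\Big)-C\zeta^2.
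\end{equation}

Each basis vector of block $m$ has, jointly with the base objective, the law of the spare direction. Lemma~\ref{lem:rigid}(iii) therefore gives, for every $j\le q$,
\[
\E_0\big[K_{jj};\ |\hat x_j|\le1,\ |\Delta_j|\le C_2\tau\big]\ge c_1.
\]
The base objective does not involve the basis vectors of block $m$, so the law of $\Delta$ in $\R^q$ is rotation invariant. A uniform unit vector $v$ in dimension $q\ge3$ satisfies $\Pr(|v_j|\le s/\sqrt q)\le s$. Thus
\[
\Pr\nolimits_0\big(|\Delta_j|\le C_2\tau,\ \|\Delta\|>C_3\tau\sqrt q\big)\le C_2/C_3=c_1/2.
\]
Since $K_{jj}\le1$ and $\sech^21>2/5$, we obtain
\[
\E_0\Big[\sum_jK_{jj}\sech^2\hat x_j;\ \|\Delta\|\le C_3\tau\sqrt q\Big]\ge c_1q/5.
\]
By Eq~\eqref{eq:q}, the positive part in Eq~\eqref{eq:sig} then has mean at least $c_1q/10=24\eta q/c_2$. Also $2\sqrt q\le2\eta q$. So $\E_HT_m\ge10\eta tq-C(tq/\eta)^2$, and there is a universal $c_3\le\eta$ such that
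\begin{equation}\label{eq:signal}
\E_HT_m\ge\eta tq\qquad\text{whenever }tq\le c_3.
\end{equation}

\underline{Privacy.} Let $r=\lfloor1/\epsilon\rfloor$, and suppose that $t\le t_r$ and $q\le\eta\kappa$. Then (P) applies to $\Phi$ and $\Phi+H$ on $\V$. Take $\psi=(\sum_bT_b)_+\le m$. When the mechanism runs on $\Phi$, the $T_b$ are independent and centered given the release and the basis. So $\psi$ then has mean at most $\sqrt m$. By Eqs~\eqref{eq:group} and \eqref{eq:V},
\[
m\,\E_HT_m\le\E_H\psi\le e(\sqrt m+m/N)+m\Pr(\V^c)\le4\sqrt m+3m/N.
\]
As $m\ge p/(4q)$, comparison with Eq~\eqref{eq:signal} yields, for $tq\le c_3$,
\begin{equation}\label{eq:final}
\eta tq\le8\sqrt{q/p}+3/N.
\end{equation}

\underline{Choice of parameters.} Take $q=\lfloor c_4\min\{\kappa,p,\tau^{-2}\}\rfloor$. For a small universal $c_4$, the upper bounds on $q$ in Eq~\eqref{eq:q} hold, as do $q\le\eta\kappa$ and $8\sqrt{q/p}<\eta c_3/2$. For $p\ge p_0$ and small $\tau_0$, we also have $q\ge\eta^{-2}$ and $3/N<\eta c_3/2$.

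Now take $t=\min\{t_r,c_3/q\}$. Eq~\eqref{eq:final} rules out $t=c_3/q$. Hence $t=t_r\ge1/(2N\risk)$, and Eq~\eqref{eq:final} gives $\risk\ge c\min\{1,\sqrt{pq}/N\}$. This is the claim.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:glm}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (c) follows from Proposition~\ref{pro:upper}, together with the direct mechanism whose augmentation is finite only at the origin. The latter has risk at most $1$.

For (a) and (b), we first reduce to Eq~\eqref{eq:standing}. Assumption~\ref{ass} gives $1/N\le\tau_0$. If $l\in\F_{\kappa/\tau_0}$, then $\tau_0l\in\F_\kappa$. So replacing $R_\omega$ by $R_\omega/\tau_0$ turns a mechanism for $\F_\kappa$ into one for $\F_{\kappa/\tau_0}$. This preserves privacy and directness, and it multiplies the bound on the risk by $1/\tau_0$. The claimed lower bounds are nondecreasing in $\kappa$, so we may assume $1/\kappa\le\tau_0$ at the cost of a constant. If the risk exceeds $\tau_0$, there is nothing to prove. Otherwise Sec~\ref{sec:lower} applies to every upper bound $\risk\in(0,\tau_0]$ on the risk.

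By Eq~\eqref{eq:tau}, $1/\tau$ is one of $\kappa$, $N$ and $1/\risk$. The last case is needed only for mechanisms that are not direct.

Let $\delta=0$. In these three cases, the second bound of Proposition~\ref{pro:hinge} gives, respectively,
\[
\risk\ge c\min\{1,\kappa p/N\},\qquad\risk\ge c,\qquad\risk^2\ge c\min\{1,p/N\}.
\]
This proves (a) and (b) for $\delta=0$.

Let $\delta>0$. If $\kappa\ge p$ or $p<p_0$, then $\rho_{\rm obj}\le C\kappa/N$, and we use the first bound of Proposition~\ref{pro:hinge}. Otherwise $\rho_{\rm obj}\le2\sqrt{\kappa p}/N$, and we use Proposition~\ref{pro:max}. Either way,
\[
\risk\ge c\min\Big\{1,\ \rho_{\rm obj},\ \frac{\sqrt p}{N\tau}\Big\}.
\]
If $1/\tau=\kappa$, the third entry is at least $\rho_{\rm obj}/2$. If $1/\tau=N$, it is at least $1$. This proves (a). If $1/\tau=1/\risk$ and the third entry is the smallest, then $\risk^2\ge c\sqrt p/N=c\rho_{\rm out}^2$. This proves (b).
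\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
Use losses that depend only on $\theta_1$. The function
\[
\bar R_\omega(s)=\min\{R_\omega(\theta):\theta\in\Theta,\ \theta_1=s\}
\]
is proper, lower semicontinuous and convex on $[-1,1]$. Suppose the total loss is strongly convex in $\theta_1$. Then $\hat\theta_1$ is the unique minimizer of the one-dimensional problem augmented by $\bar R_\omega$. The least-norm rule makes $\hat\theta$ a function of $(\hat\theta_1,\omega)$.

On such data sets, the first coordinate of the release is therefore a one-call mechanism for $p=1$. It inherits the privacy and risk guarantees, and it is direct if the original mechanism is. Every objective used in the lower bound proofs is strongly convex. Theorem~\ref{thm:main} with $p=1$ now gives the result.
\end{proof}

\end{document}
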